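\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath}

\begin{document}

\title{Flocking of Mobile Agents with Fixed Topology:\\ A Short Proof via Taylor's Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}-- We give a short proof of the flocking theorem of Wang, Shi, Chu, Zhang and Zhang. The agents are point masses with symmetric interactions on a fixed graph and a constant desired velocity. The pair potentials are nonnegative, continuously differentiable, and tend to infinity at zero and at infinite distance. Neighbors that start apart never collide, all velocities tend to the desired one, and the net potential force on each agent tends to zero. After the usual energy inequality, both limits follow from one Taylor formula, read forward and backward in time. No invariance principle, Barb\u{a}lat lemma or algebraic graph theory is used. The original statement describes the vanishing of the forces as minimization of the agent potentials. We show that literal minimization can fail, and that it holds on trees when each pair potential has a single critical point.

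\section{Introduction}

A flock keeps its shape and heading although each member responds to only a few others. Reynolds \cite{Rey} reproduced this behavior with rules for separation, alignment and cohesion. Tanner \textit{et al.} \cite{TJP} turned such rules into feedback laws built from pair potentials and velocity differences. Wang \textit{et al.} \cite{W} allowed unequal masses and added a reference velocity. Their main result, Theorem 1 of \cite{W} (restated in a moving frame as its Theorem 2), says that the group acquires this velocity, that neighbors do not collide, and that the final configuration minimizes the agent potentials. For the last clause, their argument shows that the potential forces vanish on the set which the trajectory approaches.

Proofs of such results start from the decay of the energy, and we know of two ways to continue. The first is LaSalle's invariance principle \cite{Kh}. It is used in \cite{TJP,W}, by Olfati-Saber \cite{OS}, and recently by Ban \textit{et al.} \cite{BDT}. In \cite{W} it is accompanied by the spectrum of a Laplacian, the range of an incidence matrix and a lemma on subspaces. That linear algebra can be dropped, since zero dissipation already forces zero velocity error. Even then, one must pass to an autonomous system in relative coordinates, find a compact invariant set, and invoke the invariance of limit sets. The last step rests on continuous dependence on initial data, or on a compactness argument for solutions.

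The second way comes from the study of damped gradient systems, as in Attouch \textit{et al.} \cite{AGR}. One shows that the velocity tends to zero, makes a separate estimate to show that the acceleration does too, and then reads off the force from the equation. Haraux and Jendoubi \cite[Section 6.4]{HJ} obtain the separate estimate by differentiating the equation. Alternatively, one can apply Barb\u{a}lat's lemma twice, after checking uniform continuity of the velocity and of the acceleration. Farkas and Wegner \cite{FW} prove that lemma directly by averaging over short intervals.

In this paper, a single identity replaces both continuations. In the frame of the desired motion, an agent eventually moves very little during one unit of time, forward or backward. Taylor's formula then says that its momentum plus or minus half the potential force is small, so both are small. We need no limiting trajectory, no uniqueness of solutions and no preliminary estimate of the acceleration.

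The ingredients are classical. The energy function is that of \cite{TJP,W}. Small displacement on late intervals of fixed length is a standard consequence of finite dissipation. Expanding on both sides of a point is the familiar device behind the Landau--Hadamard inequality; see \cite{RW} for results of that type. Our contribution is to combine them so that the two limits come out together.

Section 2 describes the model. Section 3 states and proves the theorem. Section 4 treats the other control laws of \cite{W}, Section 5 examines literal minimization, and Section 6 concludes.

\section{Problem Formulation}

Agents $i=1,\dots,N$ have masses $m_i>0$, positions $x^i\in\mathbb R^n$ and velocities $v^i\in\mathbb R^n$. In the ideal case they obey
\begin{equation}
\dot x^i=v^i,\qquad m_i\dot v^i=u^i. \label{model}
\end{equation}
In the nonideal case the second equation is $m_i\dot v^i=u^i-k_iv^i$, with $k_i>0$. We write $x^{ij}=x^i-x^j$. The inputs $u^i$ should bring every velocity to a prescribed constant $v^0\in\mathbb R^n$, keep neighbors apart, and bring the forces between agents into balance.

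Besides calculus, we use only the basic existence and continuation theorem \cite[Chapter II]{Ha}. For a continuous vector field on an open subset of Euclidean space, every initial state has a maximal forward solution, and a maximal solution with finite final time cannot remain in a compact subset of that open set.

\section{Main Results}

We take the interaction structure from \cite{TJP,W}.

\textbf{Definition 1}: (Neighboring graph) $\mathcal G$ is a fixed undirected graph on $\{1,\dots,N\}$, with edge set $\mathcal E$ and neighbor sets $\mathcal N_i$. Each edge has a weight $w_{ij}=w_{ji}>0$.

\textbf{Definition 2}: (Potential function) Each edge has a continuously differentiable function $V^{ij}=V^{ji}:(0,\infty)\to[0,\infty)$ that tends to infinity at $0$ and at $\infty$. The potential of agent $i$ and its gradient are
\[
V^i=\sum_{j\in\mathcal N_i}V^{ij}(\|x^{ij}\|),\qquad F^i=\nabla_{x^i}V^i .
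\]
A configuration is \textit{balanced} if $F^i=0$ for all $i$. A \textit{final configuration} of a solution is any limit point of $(x^{i1}(t))_{i=1}^N$ as $t\to\infty$.

In \cite{W} each $V^{ij}$ also has a unique minimum, which we do not need. The potentials there are called differentiable, but the invariance principle cited there requires a continuously differentiable energy and a locally Lipschitz vector field. Thus Definition 2 asks for less than that proof uses. Remark 2 discusses mere differentiability.

\subsection{Ideal Case}

The control law of \cite{W} is
\begin{equation}
u^i=-\sum_{j\in\mathcal N_i}w_{ij}(v^i-v^j)-F^i-m_i(v^i-v^0). \label{law}
\end{equation}

\subsubsection{Stability Analysis}

\textbf{Theorem 1}: Under Definitions 1 and 2, consider any maximal solution of (\ref{model})--(\ref{law}) in which neighbors start at distinct positions. It exists for all $t\ge0$, and:

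$i$) there are $a,b>0$ such that $a\le\|x^{ij}(t)\|\le b$ for all $\{i,j\}\in\mathcal E$ and $t\geq0$;

$ii$) $v^i(t)\to v^0$ for every $i$;

$iii$) $F^i(t)\to0$ for every $i$. If $\mathcal G$ is connected, then the relative positions are bounded, so final configurations exist, and all of them are balanced.

\medskip
Put $q^i=x^i-v^0t$ and $e^i=v^i-v^0$, and let $e=(e^1,\dots,e^N)$. Then $x^{ij}=q^i-q^j$, and the closed loop reads
\begin{equation}
\dot q^i=e^i,\qquad m_i\dot e^i=-F^i-D^i,\qquad
D^i=m_ie^i+\sum_{j\in\mathcal N_i}w_{ij}(e^i-e^j). \label{err}
\end{equation}
Its energy is
\[
J=\sum_{\{i,j\}\in\mathcal E}V^{ij}(\|x^{ij}\|)+\frac12\sum_{i}m_i\|e^i\|^2\ \ge0 .
\]

\textbf{Proof}: \textit{Step 1: energy.} The first sum in $J$ has gradient $F^i$ with respect to $q^i$. Hence, with $c=\min_i m_i$,
\begin{equation}
\dot J=-\sum_i e^i\cdot D^i
=-\sum_i m_i\|e^i\|^2-\sum_{\{i,j\}\in\mathcal E}w_{ij}\|e^i-e^j\|^2\le-c\|e\|^2 . \label{diss}
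\end{equation}
Every term of $J$ is therefore at most $J(0)$. This bounds the velocities, and it gives $i$) because $V^{ij}$ tends to infinity at both ends. On a finite time interval the state thus stays in a compact set on which no neighbors coincide, so the solution is global. Since $J$ decreases to a limit, (\ref{diss}) and the Cauchy--Schwarz inequality give
\begin{equation}
\delta(t):=\int_{t-1}^{t+1}\|e(s)\|\,ds\le\sqrt{\frac2c\big(J(t-1)-J(t+1)\big)}\ \longrightarrow\ 0 . \label{delta}
\end{equation}

\textit{Step 2: Taylor's formula.} For $t\ge1$ and either sign, (\ref{err}) gives
\begin{equation}
m_i\big(q^i(t\pm1)-q^i(t)\big)=\pm m_ie^i(t)-\int_0^1(1-s)\,(F^i+D^i)(t\pm s)\,ds . \label{taylor}
\end{equation}
Let $t\to\infty$. During $[t-1,t+1]$ each $q^j$ moves by at most $\delta(t)$, so the left side tends to zero. The contribution of $D^i$ is $O(\delta(t))$, because $D^i$ is linear in $e$. Finally, each $x^{ij}$ moves by at most $2\delta(t)$, and the gradient of $V^{ij}(\|z\|)$ is uniformly continuous on $a\le\|z\|\le b$. Hence $F^i(t\pm s)=F^i(t)+o(1)$ uniformly for $0\le s\le1$. What remains of (\ref{taylor}) is
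\[
m_ie^i(t)-\tfrac12F^i(t)\to0,\qquad -m_ie^i(t)-\tfrac12F^i(t)\to0 .
\]
Subtracting gives $e^i\to0$, and adding gives $F^i\to0$.

If $\mathcal G$ is connected, all distances are at most $(N-1)b$. By $i$), each $F^i$ is continuous at every final configuration, and so vanishes there. \hfill$\square$

\medskip
\textbf{Remark 1}: For connected $\mathcal G$, Theorem 1 says that the relative positions and the velocities approach the set of balanced configurations moving at velocity $v^0$. By (\ref{err}), the accelerations and inputs also tend to zero. This is the whole conclusion of the invariance argument in \cite{W}, where balance is described as minimization of the agent potentials. Example 1 shows that this word cannot be taken literally. Neither that argument nor ours shows that the final configuration is unique.

\textbf{Remark 2}: If the $V^{ij}$ are merely differentiable, the vector field may be discontinuous, and the existence theorem does not apply. Still, any classical solution on $[0,\infty)$ satisfies (\ref{diss}), $i$) and (\ref{delta}). Let $K$ be the kinetic part of $J$. The oscillation of $J$ on $[t-1,t+1]$ tends to zero, and so does that of $J-K$, by uniform continuity of $V^{ij}$ on $[a,b]$. Hence so does that of $K$. Since $\dot J\le-2K$, we also have $\int_{t-1}^{t+1}K\to0$. Thus $K\to0$, which is $ii$). Moreover, every steady motion $e\equiv0$ is balanced, by (\ref{err}). Continuity of the forces is used only for existence and for the limits in $iii$).

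\subsubsection{The Motion of the Center of Mass}

As in \cite[Theorem 3]{W}, the pair terms cancel when (\ref{err}) is summed over $i$. The velocity $v^*=\sum_im_iv^i/\sum_im_i$ therefore satisfies $\dot v^*=v^0-v^*$, and
\[
v^*(t)=v^0+(v^*(0)-v^0)\exp(-t).
\]

\subsection{Nonideal Case}

Here \cite{W} adds $k_iv^i$ to (\ref{law}). The closed loop is again (\ref{err}), so Theorem 1 applies unchanged.

\section{Discussions on Various Control Laws}

The remaining laws of \cite{W} have the form
\begin{equation}
u^i=-\rho_i\Big(\sum_{j\in\mathcal N_i}w_{ij}(v^i-v^j)+F^i\Big)-g_i(v^i-v^0), \label{gen}
\end{equation}
with constants $\rho_i>0$ and $g_i\ge0$. Laws (22), (23) and (25) of that paper have $(\rho_i,g_i)=(1,1)$, $(m_i,m_i)$ and $(m_i,1)$. In its law (26), $\rho_i=1$, and $g_i$ is $m_i$ for the agents that know $v^0$ and zero for the others.

\textbf{Theorem 2}: Theorem 1 holds with (\ref{gen}) in place of (\ref{law}), provided that every connected component of $\mathcal G$ contains an agent with $g_i>0$.

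\textbf{Proof}: Divide the equation of agent $i$ by $\rho_i$. We obtain (\ref{err}) with mass $m_i/\rho_i$, and with $(g_i/\rho_i)e^i$ as the first term of $D^i$. With these masses in $J$,
\[
-\dot J=\sum_i\frac{g_i}{\rho_i}\|e^i\|^2+\sum_{\{i,j\}\in\mathcal E}w_{ij}\|e^i-e^j\|^2 .
\]
If this quadratic form vanishes, then $e^i$ is constant on each component and zero at one of its agents, so $e=0$. Hence $\dot J\le-c\|e\|^2$ for some $c>0$. The proof of Theorem 1 needs only this inequality and the linearity of $D^i$ in $e$. \hfill$\square$

\section{Extensions and Discussions}

We now compare balance with minimization. Collinear equilibria of three agents are well known; see \cite{BDT} for the Lennard--Jones potential. One also occurs for the potential used in the simulations of \cite{W},
\[
V(r)=5\ln r^2+\frac5{r^2},\qquad V'(r)=\frac{10(r^2-1)}{r^3}.
\]

\textbf{Example 1}: Take three mutually neighboring agents in the plane, with this potential on every edge. Start them with velocity $v^0$ at $(-r,0)$, $(0,0)$ and $(r,0)$, where $r=\sqrt3/2$. Since
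\[
V'(r)=-\frac{5}{2r^3}=-V'(2r),
\]
the configuration is balanced, and it translates unchanged forever. Now displace the middle agent to $(0,y)$, with $0<|y|\le1/2$. Its two edges lengthen to $\sqrt{3/4+y^2}\le1$, and the third edge keeps its length. As $V$ strictly decreases on $(0,1]$, all three agent potentials strictly decrease. Thus the final configuration is not even a local minimizer of any agent potential, or of their sum.

For some graphs, global minimization fails from every initial state. With this potential and four mutually neighboring agents in the plane, it would require all six distances to equal $1$, which is impossible. On trees, however, the literal statement holds under a natural condition.

\textbf{Corollary 1}: In Theorem 1 or 2, suppose that $\mathcal G$ is a tree and that each $V^{ij}$ has a single critical point $d_{ij}$. Then $\|x^{ij}\|\to d_{ij}$ on every edge, and every $V^i$ tends to its global minimum.

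\textbf{Proof}: Delete the edge $\{i,j\}$, and let $S$ be the component containing $i$. The forces inside $S$ cancel, so
\[
\big|(V^{ij})'(\|x^{ij}\|)\big|=\Big\|\sum_{k\in S}F^k\Big\|\to0 .
\]
Every limit point of $\|x^{ij}\|$ in $[a,b]$ therefore equals $d_{ij}$. Since $V^{ij}$ tends to infinity at both ends, its only critical point is its global minimizer. \hfill$\square$

\section{Conclusions}

For fixed symmetric interactions and the potentials of Definition 2, the flocking theorem of \cite{W} follows from the energy inequality (\ref{diss}) and the Taylor formula (\ref{taylor}). The first keeps neighbors apart, and the second gives velocity tracking and force balance at once. The same two steps cover the other control laws of \cite{W}, including a connected group with one informed agent. Force balance cannot be strengthened to minimization without further hypotheses, such as those of Corollary 1.

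\end{document}
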